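# Separating Structural from Sampling Zeros in Quantile Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero in a microbiome study may mean that a taxon is absent or that it went undetected. We show that quantile single-index structure can separate the two cases without a parametric distribution. Given presence, the outcome is assumed to follow a single-index model at every quantile level, with unknown level-dependent links and indices and at least two continuous covariates. The probability of presence is unrestricted. For smooth continuous outcomes, this probability is identified up to a constant factor unless the model belongs locally to one of two explicit families. Both families do produce local ambiguity. For counts whose probabilities are smooth in the covariates, the categories 0, 1, 2 and "3 or more" give the same identification, provided the index turns with the level and a non-algebraicity condition holds. One category fewer is not enough in general. Under a stronger non-algebraicity condition and smoothness of order $r\ge3$, least squares on the positive counts recovers the detection probability, up to a constant factor and on interior compact sets, at rate $n^{-r/(2r+1)}$.

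## 1 Introduction

A taxon recorded as zero may be absent from the host, a *structural* zero, or present but missed, a *sampling* zero (Kaul et al., 2017). The distinction affects interpretation. A covariate associated with fewer zeros may promote colonization, or it may only raise abundance above the detection limit.

Double-hurdle and zero-inflated regressions separate the two by specifying a distribution for the outcome given presence (Cragg, 1971; Lambert, 1992). Single-visit occupancy models and zero-inflated logistic regression use parametric links for both stages (Lele et al., 2012; Tomo et al., 2026). Their conclusions can depend heavily on those choices (Knape and Korner-Nievergelt, 2015). Some restriction is unavoidable, since without one any share of the zeros can be declared structural.

Quantile methods dispense with a parametric distribution. Ling et al. (2022) combined logistic regression with linear quantile regression for the positive outcomes. Wang and Wang (2025) replaced the linear part by the single-index model of Ma and He (2016), letting both the link and the index change with the level. They mention the two sources of zeros, but their model pools them. We ask whether the same structure, imposed given presence rather than given positivity, can tell the sources apart.

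The closest identification results that we know concern truncated regression. Positive observations can identify a nonparametric location function (Lewbel and Linton, 2002; Chen, 2010), or location and scale functions (Chen et al., 2018). Those results rest on one error distribution shared by all covariate values. Our model restricts the geometry of the covariate effects instead, so the shape of the distribution may vary across subjects and the outcome may be a count. Assuming a quantile model at all levels is known to improve efficiency (Chen et al., 2017). Here it provides identification.

An example shows that the answer is not always positive. For $x_1<0$ and a standard exponential variable $\varepsilon$, consider the two specifications

$$P(\text{present}\mid x)=\frac1{1+e^{\pm x_2}},\qquad Y=(x_1\pm x_2\varepsilon+\varepsilon^2)_+\ \text{ if present}. \tag{1.1}$$

Both have logistic presence and linear quantiles censored at zero. They disagree on the sign of the effect of $x_2$, yet they generate exactly the same data (Section 3).

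Such examples are rare for a geometric reason. The reciprocal hazard of the positive outcomes is observable, and we show that it is affine along the hyperplanes on which a quantile is constant. Its graph is therefore a ruled surface. A second explanation of the data would generally make this surface doubly ruled, and such surfaces are planes or quadrics (Hilbert and Cohn-Vossen, 1952).

We obtain three results. Theorem 1 classifies the local failures of identification for smooth continuous outcomes. Theorem 2 gives sufficient conditions for counts, using only three thresholds. Theorem 3 shows that, under further regularity, recovering the detection probability is a well-posed problem with a one-dimensional nonparametric rate.

## 2 Methods

### 2.1 Notation and model

Let $x$ range over an open convex set $\mathcal C\subset\mathbb R^p$, $p\ge2$. An unobserved indicator $D$ records presence, and $Y=0$ when $D=0$. The presence probability $\pi(x)=P(D=1\mid x)>0$ is arbitrary. We assume

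$$Q_Y(\tau\mid x,D=1)=G_\tau(x^\top\beta_\tau),\qquad 0<\tau<1, \tag{2.1}$$

with unknown $G_\tau\ge0$ and $\beta_\tau\neq0$. Sampling zeros occur where $G_\tau$ vanishes.

Put $H_y(x)=-\log P(Y>y\mid x,D=1)$, so that

$$P(Y>y\mid x)=\pi(x)e^{-H_y(x)},\qquad y\ge0.$$

The detection probability is $d=e^{-H_0}>0$. The model of Wang and Wang (2025) has $d\equiv1$ and logistic $\pi$.

We index levels by $h=-\log(1-\tau)$ and write $Q(h,x)$ and $\beta(h)$ for the quantile and the index in (2.1). Since $Q(h,x)\le y$ exactly when $H_y(x)\ge h$, model (2.1) is equivalent to the following property:

$$\text{each set }\{x:H_y(x)\ge h\}\text{ is a union of hyperplane sections of }\mathcal C\text{ orthogonal to }\beta(h). \tag{2.2}$$

Two models $(\pi,H)$ and $(\tilde\pi,\tilde H)$ are *equivalent* if they give the same law of $Y$ at every $x$. This means that

$$\tilde H_y=H_y+\ell\quad\text{for all }y,\qquad \ell=\log(\tilde\pi/\pi). \tag{2.3}$$

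The first identity already follows, with $\ell=\tilde H_0-H_0$, from equality of the laws given $Y>0$. It is the only one that our identification proofs use.

By (2.2), a constant $\ell=\log c$ gives an equivalent model whenever $\sup d\le c\le1/\sup\pi$. Identification up to a constant factor is thus the most that can hold in general.

Call a $C^2$ function *flat* if its gradient does not vanish and its level sets are locally hyperplanes. We call these level sets its *leaves*. Lemma 1 below shows that $H_y$ is flat wherever it is $C^2$ with nonzero gradient.

### 2.2 Estimation

Fix thresholds $0=y_0<y_1<y_2$ and write $H_j$ for $H_{y_j}$. For counts, take $y_j=j$. Then

$$P(Y>y_j\mid Y>0,x)=e^{H_0(x)-H_j(x)},$$

which does not involve $\pi$.

Fix an integer $r\ge3$ and a constant $M_0$. Let $\mathcal F$ consist of the flat functions $F$ on $\mathcal C$ such that $|\nabla F|\ge1/M_0$ and all derivatives of orders $0,\dots,r-1$ are bounded by $M_0$ and $M_0$-Lipschitz. Let $\mathcal K,\mathcal K'\subset\mathcal C$ be compact convex sets with nonempty interiors and $\mathcal K\subset\operatorname{int}\mathcal K'$.

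Given data $(X_i,Y_i)$, $i\le n$, let $(\hat F_0,\hat F_1,\hat F_2)$ minimize over $\mathcal F^3$ the criterion

$$\sum_{i=1}^n 1\{Y_i>0,\ X_i\in\mathcal K'\}\sum_{j=1}^2\Big[1\{Y_i>y_j\}-e^{F_0(X_i)-F_j(X_i)}\Big]^2. \tag{2.4}$$

We estimate $d$, up to a factor, by $e^{-\hat F_0}$. The zeros are not used.

### 2.3 Assumptions

Assumption 1 concerns continuous outcomes.

**Assumption 1.** For some open interval $I\subset(0,\infty)$, the function $H_y(x)$ is finite and $C^\infty$ on $I\times\mathcal C$, and the hazard $\lambda=\partial H_y/\partial y$ is positive there.

Gradients are always taken in $x$. A nonempty open set $W\subset I\times\mathcal C$ may be exceptional in two ways.

* **Type I.** Throughout $W$, $\nabla\lambda$ lies on one fixed line through the origin. Locally, the hazard then depends on a single index that does not change with $y$.
* **Type II.** There are a smooth function $T$ with positive derivative and smooth functions $A,B,C$, with $C\neq0$ and $\nabla(B/C)\ne0$, such that
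$$T\{Q(h,x)\}=A(x)+B(x)\phi(h)+C(x)\psi(h) \tag{2.5}$$
whenever $h=H_y(x)$ and $(y,x)\in W$. Here $(\phi,\psi)$ is $(e^{\xi h},e^{-\xi h})$, $(h,h^2)$ or $(\cos\xi h,\sin\xi h)$, for a constant $\xi>0$.

The first pair in Type II gives the Wakeby quantile functions of Houghton (1978) with equal exponents. The other two are their limiting and imaginary versions.

For counts we need different conditions. Given a flat function $u$, a point $x$ and vectors $e,e'$ with $e^\top\nabla u(x)\ne0$, set

$$w(t)=e^\top\nabla u(x+te),\qquad b(t)=e'^\top\nabla u(x+te)/w(t).$$

Call a function of $t$ *quartic* if, near $t=0$, it is a root of a monic polynomial of degree at most four with coefficients rational in $t$. We say that $u$ has *algebraic slope* if $b$ is quartic for a nonempty open set of triples $(x,e,e')$. It has *algebraic gradient* if both $b$ and $w$ are quartic on such a set.

**Assumption 2.**

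(2a) $H_0,H_1,H_2$ are finite and $C^2$, and their gradients are pairwise linearly independent at every point.

(2b) None of them has algebraic gradient.

Condition (2a) says that the index points in different directions at the three thresholds. The last assumption is used only for estimation.

**Assumption 3.**

(3a) The observations are i.i.d. On $\mathcal K'$, the covariate density and the measurable function $\pi$ are bounded away from zero.

(3b) $H_0,H_1,H_2\in\mathcal F$.

(3c) $H_0$ does not have algebraic slope.

### 2.4 Identification and convergence rate

**Theorem 1.** *Let $(\pi,H)$ satisfy Assumption 1.*

*(i) Let $(\tilde\pi,\tilde H)$ be an equivalent model satisfying Assumption 1 on the same interval. Every nonempty open subset of $I\times\{\nabla\ell\ne0\}$ contains an open set of Type I or II. In particular, if neither type occurs, then $\tilde\pi/\pi$ is constant.*

*(ii) Conversely, let $W$ be of Type I or II. There are an interval $J$ and a ball $O$ with $J\times O\subset W$, and a second model on $O$, such that $P(Y>y\mid x)$ is unchanged on $J\times O$ and $\tilde\pi/\pi$ is not constant.*

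*(iii) Suppose that Type I does not occur. For any three models equivalent to $(\pi,H)$ and satisfying Assumption 1, every nonempty open subset of $\mathcal C$ contains a ball on which two of the three presence probabilities are proportional.*

Thus the local ambiguity in Type II is only twofold, apart from scale. The interval $I$ may be arbitrarily short.

**Theorem 2.** *Let $(\pi,H)$ satisfy Assumption 2.*

*(i) Suppose another model has $\tilde H_0,\tilde H_1,\tilde H_2\in C^2$ and gives the same $P(Y>y_j\mid x)$ for $j=0,1,2$. Then $\tilde\pi/\pi$ is constant.*

*(ii) Two thresholds do not suffice in general. Suppose that only $1\{Y>0\}+1\{Y>y_1\}$ is recorded, that $a=\sup H_1<\infty$, and that $\pi\le e^{H_0+H_1-a}$. Then*

$$\tilde H_0=a-H_1,\qquad \tilde H_1=a-H_0,\qquad \tilde\pi=\pi e^{a-H_0-H_1}$$

*defines an equivalent model for the recorded outcome, and $\tilde\pi/\pi$ is not constant.*

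**Corollary 1.** *Suppose that Assumption 1 holds and neither type occurs, or that Assumption 2 holds. Among models with the corresponding smoothness, the identified set for $\pi$ is exactly*

$$\{c\pi:\ \sup d\le c\le1/\sup\pi\}.$$

*If the true and competing models are required to have $\sup d=1$, or to have a nonconstant logistic $\pi$, then $\pi$ and all the quantiles in (2.1) are point identified. An equivalent model without sampling zeros exists if and only if $d$ is constant.*

**Theorem 3.** *Under Assumptions 2 and 3,*

$$\inf_{c\in\mathbb R}\|\hat F_0-H_0-c\|_{L^2(\mathcal K)}=O_P\big(n^{-r/(2r+1)}\big).$$

*Consequently $\inf_{c>0}\|ce^{-\hat F_0}-d\|_{L^2(\mathcal K)}$ has the same order.*

The exponent does not depend on $p$, and $\pi$ need not be continuous. Wang and Wang (2025) state the rate $J_n^{1/2}n^{-1/2}+J_n^{-r}$ for quantile curves fitted with $J_n$ splines, which is $n^{-r/(2r+1)}$ at best. Theorem 3 attains that exponent for a probability that is never observed.

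## 3 Examples

**A sign reversal.** In (1.1), solving the quadratic gives

$$H_y^\pm(x)=\tfrac12\Big\{\mp x_2+\sqrt{x_2^2+4(y-x_1)}\Big\}.$$

Hence $H_y^--H_y^+=x_2=\log(\pi^-/\pi^+)$, and the models are equivalent on the whole half-plane. They are of Type II. A logistic link therefore does not remove the exception.

**Indices that turn through four dimensions.** Suppose that Assumption 1 holds, that $\nabla H\neq0$ on a dense set, and that $\beta$ spans at least four dimensions on every interval of levels. Then neither type occurs. Indeed, at a fixed $x$, Type I confines $\nabla H_y(x)$ to a plane. Type II confines it to the span of $\nabla A,\nabla B,\nabla C$.

In the simulations of Wang and Wang (2025), the continuous covariates have coefficients $2.2\tau^2$, $\frac23\tau^2-\frac13\tau+0.4$, $-0.1\sin2\pi\tau$ and $2\tau-0.6\tau^2$. These are linearly independent on every interval, so their index path meets the span condition.

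**Counts with two covariates.** Let $Q(h,x)=\lceil(x_1+x_2h+e^h)_+\rceil$ on $(-3,-2)\times(0,1)$. Then $H_j$ solves $x_1+x_2H_j+e^{H_j}=j$, and $\nabla H_j$ is parallel to $(1,H_j)$. An algebraic slope would make the exponential function algebraic. Theorems 2 and 3 therefore apply, the latter for large $M_0$ and under (3a).

**Rounded heteroskedastic Tobit outcomes.** Let the quantiles be $\lceil\{A(x)+B(x)\Phi^{-1}(\tau)\}_+\rceil$, where $A$ and $B>0$ are affine with independent gradients. The normal hazard function is transcendental, so Assumption 2 holds and Theorem 2 applies. The slopes are rational, so Theorem 3 does not.

## 4 Discussion

Variation of the index across levels is more than added flexibility. Under the conditions above, it reveals how the chance of missing a taxon changes with the covariates. When the index never turns, a continuous model is of Type I and that information is lost.

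The results have several limits. They require (2.1) across a range of levels, and a single-level assumption would not suffice. Discrete covariates can be handled by stratifying, with one unknown factor per stratum. The converse in Theorem 1 is local, and the conditions for counts are only sufficient. The constant in Theorem 3 depends on the true model and may be large when the index turns slowly. Finally, (2.4) is a nonconvex problem, and we have not studied its computation or finite-sample behavior.

## Supplementary Materials: Proofs

To *shrink* an open set means to replace it by a nonempty open subset.

### S1 Leaves

**Lemma 1.** *Where $H_y$ is $C^2$ with nonzero gradient, it is flat and $\nabla H_y(x)$ is parallel to $\beta\{H_y(x)\}$.*

*Proof.* Since $H_y\ge0$ and the gradient is nonzero, $h=H_y(x)>0$. By (2.2), $H_y\ge h$ on the section through $x$ orthogonal to $\beta(h)$, with equality at $x$. So $\nabla H_y(x)$ is parallel to $\beta(h)$. Each level set thus has a constant normal direction and is locally a hyperplane. ∎

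### S2 Proof of Theorem 1

A dot denotes differentiation in $y$. Levels of the second model are denoted by $k$.

**Part (i).** Let $W\subset I\times\{\nabla\ell\neq0\}$ be open and contain no open set of Type I. We find one of Type II. The two models share $\lambda$, so Type I means the same for both.

*Step 1: transversal leaves.* If $\nabla H$ stays on a fixed line on an open set, so does $\nabla\lambda$. After shrinking and a linear change of coordinates, we may therefore assume $\partial_1H\ne0$ and normalize the first coordinate of $\beta$ to 1. Then $\beta$ is smooth by Lemma 1, and we may assume $\beta'\ne0$. We do the same for $\tilde H$.

If $\nabla H$ and $\nabla\tilde H$ were parallel on an open set, both would be parallel to $\nabla\ell(x)$. Then $\beta\{H_y(x)\}$ would not depend on $y$, contradicting $\lambda\beta'\ne0$. So we may assume that they are independent. The map $(y,x)\mapsto(H,\tilde H,y)$ is then a submersion, and we work on a box of triples $(h,k,y)$.

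The leaf $H_y=h$ is the zero set of the affine function

$$L(h,y)=x^\top\beta(h)-K(h,y),$$

where $K$ is smooth. Put $L'=\partial L/\partial h$. Differentiating the equation of the leaf gives $\beta+L'(x)\nabla H=0$ and $L'(x)\lambda=\dot K$. Hence $\dot K\neq0$. With $M=L'/\dot K$, we obtain

$$\nabla H=-\lambda\beta/\dot K,\qquad 1/\lambda=M(x)\ \text{ on the leaf}. \tag{S.1}$$

Define $\tilde L,\tilde K,\tilde M$ in the same way. By (S.1), $M=\tilde M$ on an open part of the codimension-two affine space $L=\tilde L=0$. Therefore

$$M(h,y)-\tilde M(k,y)\in\operatorname{span}\{L(h,y),\tilde L(k,y)\}. \tag{S.2}$$

*Step 2: reduction to three dimensions.* Fix $y$. The functions $L,\tilde L,\tilde M$ are independent, because the first two are independent and vanish at a point where the third does not. The same holds for $L,\tilde L,M$.

Fix $h_0,k_0$. By (S.2), modulo the span of $\tilde L(k_0)$ and $\tilde M(k_0)$, the derivative $L'$ is a continuous multiple of $L$. Thus every $L(h)$ lies in

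$$U_y=\operatorname{span}\{L(h_0),\tilde L(k_0),\tilde M(k_0)\},$$

and so does every $M(h)$. The symmetric argument puts every $\tilde L(k)$ and $\tilde M(k)$ in $U_y$. After identifying $U_y$ with $\mathbb R^3$, (S.2) becomes

$$\tilde L\cdot(L\times M)+L\cdot(\tilde L\times\tilde M)=0\qquad\text{for all }h,k. \tag{S.3}$$

*Step 3: the separated case.* Suppose that for some function $T$,

$$\dot K=\dot T(y)\,a(h),\qquad \dot{\tilde K}=\dot T(y)\,\tilde a(k). \tag{S.4}$$

We show that Type II follows. We may take $\dot T>0$. Solving the leaf equations for $T(y)$ gives $T(Q)=v(h)$ and $T(\tilde Q)=\tilde v(k)$, where $v(h)$ and $\tilde v(k)$ are affine functions of $x$.

By (2.3), $v(h)-\tilde v(h+t)$ vanishes on the hypersurface $\ell=t$. Its linear part is nonzero by transversality. So this hypersurface is the zero set of an affine function $g(t)$. With $s=h+k$ and $t=k-h$, we have

$$v(h)-\tilde v(k)=f(s,t)\,g(t),\qquad f\neq0,$$

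where $f$ and $g$ are smooth. Differentiating the identity $g(\ell(x))(x)=0$ shows that $g'$ is nonzero where $g$ vanishes. Thus $g$ and $g'$ are independent.

Applying $\partial_h\partial_k=\partial_s^2-\partial_t^2$ gives

$$fg''=(f_{ss}-f_{tt})g-2f_tg'.$$

Hence $f_t/f$ depends only on $t$, so $f$ is a function of $s$ times a function of $t$. Absorb the second factor into $g$. Then $f''(s)g(t)=f(s)g''(t)$, so $f''=\kappa f$ and $g''=\kappa g$ for a constant $\kappa$. It follows that

$$v'=f'g-fg',\qquad v''=2\kappa fg-2f'g',\qquad v'''=4\kappa v'.$$

The last equation gives (2.5) with affine $A,B,C$.

The quantity $f'^2-\kappa f^2$ is constant. If it were zero, we would have $f'=\rho f$ for a constant $\rho$, and so $v''=2\rho v'$. Then $v'-2\rho v$ would be a fixed affine function $v_*$, and $\dot T/\lambda=2\rho T(y)+v_*(x)$. That is Type I, which we have excluded. So $v'$ and $v''$ are independent, and hence so are $B$ and $C$. After shrinking, we have Type II.

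*Step 4: nonplanar indices.* Suppose that on no smaller box do $\beta$ and $\tilde\beta$ together lie in a plane. By Step 2 they span a three-dimensional space $\mathcal B$, and taking linear parts maps $U_y$ isomorphically onto $\mathcal B$. Hence $K=m(y)^\top\beta$ and $\tilde K=m(y)^\top\tilde\beta$ for a smooth $m(y)\in\mathcal B$. By (S.1),

$$\nabla\ell=\lambda\Big(\frac{\beta}{\dot m^\top\beta}-\frac{\tilde\beta}{\dot m^\top\tilde\beta}\Big),\qquad\text{so}\qquad \dot m(y)^\top\nabla\ell(x)=0.$$

On any ball, the vectors $\nabla\ell(x)$ span at least two dimensions of $\mathcal B$. Otherwise the first identity, at a fixed $y$, would put $\beta$ and $\tilde\beta$ in a plane. Thus $\dot m$ has a fixed direction, and (S.4) holds.

*Step 5: planar indices.* In the remaining case, choose coordinates with $\beta=(1,b,0,\dots,0)$ and $\tilde\beta=(1,\tilde b,0,\dots,0)$. Use $b$ as the parameter, and put $E(b)=db/dh\neq0$. Define $\tilde E$ likewise. In the basis $(x_1,x_2,-1)$ of $U_y$,

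$$L=(1,b,K),\qquad L\times M=\frac E{\dot K}\,(bK_b-K,\,-K_b,\,1). \tag{S.5}$$

Suppose first that $K_{bb}=0$ on an open set, so that $K=m_1(y)+m_2(y)b$. The last vector in (S.5) is then independent of $b$, and it is not orthogonal to $\tilde L$ by Step 2. So (S.3) gives $E/\dot K=c_0(y)+c_1(y)b$. By (S.1) and the leaf equation,

$$1/\lambda=(c_0+c_1b)(x_2-m_2)=c_0(x_2-m_2)-c_1(x_1-m_1).$$

Moreover, $E=(c_0+c_1b)\dot K$ is a nonzero polynomial that does not depend on $y$. The ratio $c_0:c_1$ therefore takes finitely many values and is locally constant. This is Type I. The same argument applies to $\tilde K$.

We may thus assume that $K_{bb}$ and $\tilde K_{\tilde b\tilde b}$ never vanish. For each $y$, each of the curves $L$, $\tilde L$ and $L\times M$ then spans $\mathbb R^3$. Evaluating (S.3) at three independent vectors $\tilde L$ gives an invertible matrix $N=(n_{ij})$, smooth in $y$, with $L\times M=NL$. Substituting back gives $\tilde L\times\tilde M=-N^\top\tilde L$.

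We have $L^\top NL=L_b^\top NL=0$. Differentiating the first identity gives $L_b^\top(N-N^\top)L=0$. Since $L\times L_b$ spans $\mathbb R^3$, the matrix $N$ is symmetric. Thus $L$ and $\tilde L$ lie on the same nondegenerate conic $L^\top NL=0$. The third coordinates give

$$E(b)=\dot K\,(NL)_3,\qquad \tilde E(\tilde b)=-\dot{\tilde K}\,(N\tilde L)_3. \tag{S.6}$$

After shrinking, $n_{33}$ vanishes everywhere or nowhere.

*Case (a): $n_{33}\equiv0$.* The conic is $P_y(b)+2Z_y(b)K=0$, where $P_y$ has degree at most two and $Z_y=n_{13}+n_{23}b=(NL)_3$. By (S.6),

$$E=-\dot P_y/2+P_y\dot Z_y/(2Z_y).$$

After shrinking, either $n_{13}:n_{23}$ is constant or $Z_y$ has a root $b_y$ with $\dot b_y\neq0$. In the second case $\dot Z_y(b_y)\neq0$, and $P_y(b_y)\neq0$ by nondegeneracy. The only finite pole of the rational function $E$ would then move with $y$, which is impossible. So $Z_y$ is a scalar function of $y$ times a fixed polynomial, and (S.6) gives (S.4).

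*Case (b): $n_{33}\ne0$.* Write the conic as $z^2=q_y(b)$, where $z=K-m_y(b)$ and $m_y$ is affine. By nondegeneracy, $q_y$ has degree one or two and simple roots. Here $(NL)_3=n_{33}z\neq0$. With $\dot T=2/n_{33}$, (S.6) becomes

$$\dot T E=\dot q_y+2\dot m_yz. \tag{S.7}$$

Suppose that the polynomial $\dot m_y$ is nonzero on an interval of $y$. Then $E$ has degree two over $\mathbb R(b)$, with minimal polynomial

$$(\zeta-\dot q_y/\dot T)^2-4\dot m_y^2q_y/\dot T^2.$$

So $\dot m_y^2q_y/\dot T^2$ does not depend on $y$. Its complex roots of odd multiplicity are those of $q_y$. Hence $q_y=\alpha(y)^2q_*$ for a fixed polynomial $q_*$. On both arcs of the conic, $z$ is then $\alpha(y)$ times a fixed function. Again (S.6) gives (S.4), with a new choice of $T$.

Finally, suppose that $\dot m_y\equiv0$, and write $m=m_y$. By (S.7), $E$ is a polynomial of degree at most two and $q_y=q_*+T(y)E$. Substituting $K=x_1+bx_2$ in the conic gives

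$$T(Q)=\frac{P_x(b)}{E(b)},\qquad P_x(b)=\{x_1+bx_2-m(b)\}^2-q_*(b).$$

For a polynomial $P$ of degree at most two, $d(P/E)/dh=(\mathcal DP)/E$, where $\mathcal DP=EP_b-E_bP$ again has degree at most two. Direct calculation gives

$$\mathcal D^3=(E_b^2-2EE_{bb})\,\mathcal D,$$

and the factor is a constant. So (2.5) holds, with $A,B,C$ polynomial in $x$.

The second derivatives of $P_x$ in $(x_1,x_2)$ are $2$, $2b$ and $2b^2$. The functions $T\{Q(\cdot,x)\}$ therefore span three dimensions, so $B$ and $C$ are linearly independent. Shrinking, and changing the sign of $T$ if necessary, gives Type II. This proves (i).

**Part (ii).** Work on a small set $\bar J\times O\subset W$, where $\bar J=[y_-,y_+]$.

For Type I, let $\nabla\lambda$ be parallel to $c\neq0$. Take $\ell=\alpha c^\top x-H_{y_-}$, with $\alpha$ chosen so that $\ell$ is nonconstant on every ball under consideration. Then $H_y+\ell$ depends on $x$ only through $c^\top x$.

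For Type II, let $u(h,x)$ be the right side of (2.5), which is an entire function of $h$. For $h$ in an interval, the vectors $\nabla u(h,x)$, $x\in O$, are pairwise parallel. This is the vanishing of $2\times2$ minors, so it holds for all complex $h$.

Shrink so that $B\neq0$. Put $\tilde u(k,x)=u(-k,x)$, except in the exponential case with $BC<0$, where we put $\tilde u(k,x)=u(-k+i\pi/\xi,x)$. In every case $\tilde u(k,\cdot)$ is real and depends on a single index. One checks that $\tilde u(h+\ell(x),x)=u(h,x)$ with

$$\ell=\xi^{-1}\log|B/C|,\qquad \ell=B/C,\qquad \ell=-2\xi^{-1}\arg(B+iC)$$

for the three pairs $(\phi,\psi)$, respectively. In each case $\nabla\ell\neq0$.

For either type, $H_y+\ell$ therefore satisfies (2.2) for $y\in\bar J$, once $\bar J\times O$ is small enough. Since $H_{y_-}>0$, we can add a constant to $\ell$ and shrink $O$ so that $-H_{y_-}\le\ell\le0$. Put $\tilde\pi=\pi e^\ell$. Put $\tilde H_y=H_{\max(y,y_-)}+\ell$ for $y<y_+$, and $\tilde H_y=\infty$ for $y\ge y_+$. This is the required model.

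**Part (iii).** If the claim fails, we can shrink so that all three log ratios have nonzero gradients. By Step 1, we can also make the three families of leaves pairwise transversal.

By (S.1), the Hessian of $R=1/\lambda$ in $x$ vanishes, as a quadratic form, on three distinct hyperplanes. It is therefore zero, and $R$ is affine in $x$. Then $L'-\dot KR$ is a multiple of $L$, so $L(\cdot,y)$ stays in the span of $R$ and $L(h_0,y)$. Consequently $\beta$ spans a plane containing $\nabla R$, and so does $\tilde\beta$.

If these planes differ, $\nabla R$ lies on a fixed line. If they coincide, we are in Step 5 with $K_{bb}=0$. Both cases give Type I, a contradiction. ∎

### S3 Proofs of Theorem 2 and Corollary 1

The next lemma is the moment argument behind the converse of Abel's theorem, which goes back to Lie's work on translation surfaces. See Griffiths (1976), Wood (1984), and Pereira and Pirio (2015). We give the version that we need.

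**Lemma 2.** *Let $\mu_0=0,\mu_1,\mu_2,\dots$ be continuous near the origin of the $(t,s)$-plane, and let every form $\mu_i\,dt+\mu_{i+1}\,ds$ be closed. Suppose that at each point $\sum_i\mu_i\zeta^{-i-1}$ is a rational function of $\zeta$ whose monic denominator, in lowest terms, has the same degree $\nu$. Then on $s=0$, the coefficients of the numerator and denominator are rational in $t$.*

*Proof.* As distributions, $\partial_s\mu_i=\partial_t\mu_{i+1}$. Hence $\partial_t^i\mu_i=\partial_s^i\mu_0=0$, and $\mu_i$ is a polynomial in $t$ for each $s$.

The coefficients $c_j$ of the denominator satisfy $\sum_{j\le\nu}c_j\mu_{i+j}=0$ for all $i\ge0$, with $c_\nu=1$. By Kronecker's theorem on Hankel matrices, $(\mu_{i+j})_{0\le i,j<\nu}$ is invertible. Cramer's rule shows that the $c_j$ are rational in $t$. The numerator is the polynomial part of the product of the denominator and the series. ∎

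**Lemma 3.** *If at most four flat functions with pairwise independent gradients have a constant sum, then each has algebraic gradient.*

*Proof.* Call the functions $u_1,\dots,u_\nu$, and restrict them to the plane $x+te+se'$. For a nonempty open set of triples, the derivatives $w_j=\partial_tu_j$ are nonzero and the slopes $b_j=\partial_su_j/w_j$ are distinct.

By flatness, $b_j$ is locally a function of $u_j$. So $b_j^i\,du_j=w_jb_j^i\,dt+w_jb_j^{i+1}\,ds$ is closed. Apply Lemma 2 to $\mu_i=\sum_jw_jb_j^i$, whose series is $\sum_jw_j/(\zeta-b_j)$. Its poles $b_j$ are quartic. The elementary symmetric functions of its residues $w_j$ are rational in the coefficients of the numerator and denominator. So the $w_j$ are quartic too. ∎

**Proof of Theorem 2(i).** We use only that $\tilde H_j-H_j=\ell$ for $j=0,1,2$, and that each $\tilde H_j$ is $C^2$ and is flat wherever its gradient is nonzero.

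Suppose $\nabla\ell\ne0$ on an open set. For $j\in\{1,2\}$, consider the identity

$$H_0-\tilde H_0-H_j+\tilde H_j=0.$$

Shrink so that each of the four gradients vanishes everywhere or nowhere, and each pair is parallel everywhere or nowhere. Discard constant terms and group the others by gradient direction. After further shrinking, the sum of each group is constant or flat.

By (2a), $H_0$ and $H_j$ belong to different groups. By Lemma 3 and (2b), neither is alone in its group. There are therefore exactly two groups, each with two terms. Their directions are independent, so both sums are constant.

Since $H_0-\tilde H_0=-\ell$ is not constant, the partner of $H_0$ is $\tilde H_j$. Thus $H_0+H_j+\ell$ is constant. Applying this successively for $j=1,2$ makes $H_1-H_2$ constant on an open set, contradicting (2a). ∎

**Proof of Theorem 2(ii).** We have $0\le\tilde H_0\le\tilde H_1$, $\tilde\pi\le1$ and $\tilde\pi e^{-\tilde H_j}=\pi e^{-H_j}$ for $j=0,1$. Also

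$$\{\tilde H_j\ge k\}=\{H_{1-j}\le a-k\}.$$

Because the gradients do not vanish, this set is the relative closure of $\{H_{1-j}<a-k\}$. It is therefore empty or a union of sections orthogonal to $\beta(a-k)$, so (2.2) holds. Finally, $H_0+H_1$ is nonconstant by (2a). ∎

**Proof of Corollary 1.** The theorems give $\tilde\pi=c\pi$ and $\tilde d=d/c$. Both must be at most one, and every such $c$ is attained by Section 2.1.

Requiring $\sup d=\sup\tilde d=1$ forces $c=1$. If two nonconstant logistic functions are proportional on $\mathcal C$, they are proportional on $\mathbb R^p$ by analyticity. Both have supremum one there, so again $c=1$. In either case (2.3) gives $\tilde H=H$. Lastly, $\tilde d\equiv1$ is attainable exactly when $d$ is constant. ∎

### S4 Proof of Theorem 3

For $F\in\mathcal F^3$, put

$$\Delta(F)=\sum_{j=1}^2\|(F_j-F_0)-(H_j-H_0)\|_{L^2(\mathcal K')}.$$

We first bound $\Delta(\hat F)$. We then show that $\Delta$ controls the error in $H_0$.

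*Step 1: the observable differences.* Cover $\mathcal K'$ by finitely many small balls, with radius depending only on $M_0$, $p$ and the distance to the boundary of $\mathcal C$. On each ball, divide $\mathcal F$ into finitely many groups according to the approximate value of $F$ at the center and the coordinate with the largest partial derivative there.

In a group where that coordinate is $x_1$, the leaves have equations

$$x_1=\theta_F(h)^\top z,\qquad z=(1,x_2,\dots,x_p)^\top, \tag{S.8}$$

for $h$ in a common interval. Apply the implicit function theorem at $p$ affinely independent values of $(x_2,\dots,x_p)$. This shows that the curves $\theta_F$ have uniformly bounded Lipschitz derivatives through order $r-1$.

Since $|\theta_F'^\top z|=1/|\partial_1F|\ge1/M_0$, two members of a group satisfy $|F-\tilde F|\le C\sup|\theta_F-\theta_{\tilde F}|$ on the ball. The sup-norm entropy of $\mathcal F$ on $\mathcal K'$ is therefore $O(\epsilon^{-1/r})$, as for smooth functions of one variable.

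We use the standard rate theorem for empirical risk minimization (van der Vaart and Wellner, 1996, Theorem 3.4.1 and Lemma 3.4.2). Suppose that the excess losses are uniformly bounded, have bracketing entropy $O(\epsilon^{-1/r})$, and have second moments bounded by a constant times their means. Then the excess risk of the minimizer is $O_P(n^{-2r/(2r+1)})$.

These conditions hold for the correctly specified squared loss (2.4). By (3a) and (3b), its excess risk is at least a constant times $\Delta^2$. Hence

$$\Delta(\hat F)=O_P\big(n^{-r/(2r+1)}\big). \tag{S.9}$$

*Step 2: a linear inequality.* Fix a point of $\operatorname{int}\mathcal K'$. Choose linear coordinates in which $\partial_1H_0$ and $\partial_1H_1$ are nonzero and $(H_0,H_1,x_3,\dots,x_p)$ is a local coordinate system. Let $O\subset\mathcal K'$ be a small box about the point in this system, with first two sides $I_0,I_1$. In $L^2(O)$, define

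$$V_j=\{\partial_1H_j\cdot a(H_j)^\top z:\ a\in L^2(I_j)^p\},\qquad j=0,1.$$

Both spaces contain the constants, as one sees by taking $a=\theta_{H_j}'$. We claim that

$$\inf_c\|v_0-c\|\le C\|v_0-v_1\|\qquad\text{for all }v_0\in V_0,\ v_1\in V_1. \tag{S.10}$$

The compactness argument for this is familiar from additive models (Bickel et al., 1993, Appendix A.4). Integrating in the box coordinates gives

$$\|v_j\|^2=\int a_j^\top\Gamma_ja_j\,dh,\qquad \langle v_0,v_1\rangle=\iint a_0(h)^\top\Gamma(h,k)a_1(k)\,dh\,dk,$$

with $C^1$ matrix functions $\Gamma_j$ and $\Gamma$. The $\Gamma_j$ are uniformly positive definite, because the entries of $z$ are independent functions on every leaf. Thus each $V_j$ is closed, and the pairing is a compact bilinear form.

If (S.10) fails, there are $v_j^m\in V_j$ with $v_0^m\perp1$, $\|v_0^m\|=1$ and $\|v_0^m-v_1^m\|\to0$. Along a subsequence they have a common weak limit $v\in V_0\cap V_1$, with $v\perp1$. Compactness gives $\|v\|^2=\lim\langle v_0^m,v_1^m\rangle=1$. So $v$ is not constant. Its coefficients satisfy

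$$\Gamma_0(h)a_0(h)=\int\Gamma(h,k)a_1(k)\,dk,$$

and the symmetric equation. Hence $a_0$, $a_1$ and $v$ are $C^1$.

Shrink so that $\nabla v\neq0$ and, for each $j$, $\nabla v$ is parallel to $\nabla H_j$ everywhere or nowhere. Restrict to a plane $x+te+se'$. Put $w_j=\partial_tH_j$ and $b_j=\partial_sH_j/w_j$. Let $\partial^{(j)}=\partial_s-b_j\partial_t$ be differentiation along the leaves of $H_j$. For a nonempty open set of triples, $w_0,w_1,\partial_tv$ and $b_0-b_1$ are nonzero, and each $\partial^{(j)}v$ vanishes everywhere or nowhere near the origin.

Regard $b_j$ as a function of $H_j$, with derivative $b_j'$. Differentiating $\partial_sH_j=b_jw_j$ in $t$ gives $\partial^{(j)}(1/w_j)=-b_j'$. Since $v\in V_j$, the ratio $v/w_j$ is affine along each leaf. So

$$\partial^{(j)}v/w_j-b_j'v=\partial^{(j)}(v/w_j)=g_j(H_j)$$

for a continuous function $g_j$. Define

$$\mu_i^{(j)}=b_j^i\,\partial_tv+i\,b_j^{i-1}\partial^{(j)}v,$$

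with the second term omitted when $i=0$. Then

$$\mu_i^{(j)}dt+\mu_{i+1}^{(j)}ds=d(b_j^iv)+i\,b_j^{i-1}g_j(H_j)\,dH_j,$$

which is closed. Lemma 2 applies to $\mu_i=\mu_i^{(0)}-\mu_i^{(1)}$, whose series is

$$\sum_{j=0}^1(-1)^j\Big\{\frac{\partial_tv}{\zeta-b_j}+\frac{\partial^{(j)}v}{(\zeta-b_j)^2}\Big\}.$$

The denominator has constant degree at most four and has $b_0$ as a root. Thus $H_0$ has algebraic slope, contradicting (3c). This proves (S.10).

*Step 3: the nonlinear inequality.* We claim that

$$\inf_c\|F_0-H_0-c\|_{L^2(\mathcal K)}\le C\Delta(F)\qquad\text{for all }F\in\mathcal F^3. \tag{S.11}$$

Otherwise there are $F^m$ for which the left side exceeds $m\Delta(F^m)$. The left side is bounded, so $\Delta(F^m)\to0$.

The class $\mathcal F$ is compact for local $C^2$ convergence. Flatness passes to limits, since it says that $\nabla^2F$ vanishes on $(\nabla F)^\perp$. So a subsequence converges to a flat triple with $\Delta=0$. By the proof of Theorem 2(i), this triple equals $H$ plus one common constant on $\operatorname{int}\mathcal K'$. Subtracting the constant, we may assume $F^m\to H$ there.

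Take a box $O$ from Step 2, and put $\delta_j=F_j^m-H_j$. Subtract from $F_0^m$ and $F_1^m$ a further common constant, tending to zero, so that $\delta_0\perp1$ on $O$.

Let $\theta_j$ and $\theta_j^m$ represent the leaves of $H_j$ and $F_j^m$ as in (S.8). Then $\theta_j^m\to\theta_j$ in $C^1$ near the closure of $I_j$. Since $\theta_j(H_j)^\top z=x_1=\theta_j^m(F_j^m)^\top z$, the mean value theorem gives

$$v_j:=\partial_1H_j\cdot(\theta_j-\theta_j^m)(H_j)^\top z=\{1+o(1)\}\delta_j$$

uniformly on $O$. As $v_j\in V_j$, inequality (S.10) yields

$$\|\delta_0\|\le C\|\delta_0-\delta_1\|+o(1)\big(\|\delta_0\|+\|\delta_1\|\big).$$

Using $\|\delta_1\|\le\|\delta_0\|+\|\delta_0-\delta_1\|$, we obtain $\|\delta_0\|_{L^2(O)}\le C'\Delta(F^m)$ for large $m$.

Finitely many such boxes cover the connected set $\mathcal K$. The constants subtracted on overlapping boxes differ by $O(\Delta(F^m))$. Hence the left side of (S.11) is $O(\Delta(F^m))$, a contradiction.

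Combining (S.9) and (S.11) proves the first assertion of Theorem 3. The second follows because $\mathcal F$ is uniformly bounded. ∎

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Chen, S. (2010). Non-parametric identification and estimation of truncated regression models. *Review of Economic Studies* 77, 127–153.

Chen, S., Lu, X., Zhou, X. and Zhou, Y. (2018). Nonparametric identification and estimation of truncated regression models with heteroskedasticity. *Econometric Theory* 34, 543–573.

Cragg, J. G. (1971). Some statistical models for limited dependent variables with application to the demand for durable goods. *Econometrica* 39, 829–844.

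Griffiths, P. A. (1976). Variations on a theorem of Abel. *Inventiones Mathematicae* 35, 321–390.

Hilbert, D. and Cohn-Vossen, S. (1952). *Geometry and the Imagination*. Chelsea.

Houghton, J. C. (1978). Birth of a parent: the Wakeby distribution for modeling flood flows. *Water Resources Research* 14, 1105–1109.

Kaul, A., Mandal, S., Davidov, O. and Peddada, S. D. (2017). Analysis of microbiome data in the presence of excess zeros. *Frontiers in Microbiology* 8, 2114.

Knape, J. and Korner-Nievergelt, F. (2015). Estimates from non-replicated population surveys rely on critical assumptions. *Methods in Ecology and Evolution* 6, 298–306.

Lambert, D. (1992). Zero-inflated Poisson regression, with an application to defects in manufacturing. *Technometrics* 34, 1–14.

Lele, S. R., Moreno, M. and Bayne, E. (2012). Dealing with detection error in site occupancy surveys: what can we do with a single survey? *Journal of Plant Ecology* 5, 22–31.

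Lewbel, A. and Linton, O. (2002). Nonparametric censored and truncated regression. *Econometrica* 70, 765–779.

Ling, W., Cheng, B., Wei, Y., Willey, J. Z. and Cheung, Y. K. (2022). Statistical inference in quantile regression for zero-inflated outcomes. *Statistica Sinica* 32, 1411–1433.

Ma, S. and He, X. (2016). Inference for single-index quantile regression models with profile optimization. *Annals of Statistics* 44, 1234–1268.

Pereira, J. V. and Pirio, L. (2015). *An Invitation to Web Geometry*. Springer.

Tomo, Y., Eguchi, S. and Yoneoka, D. (2026). Revisiting zero-inflated logistic regression: sign flip under misspecification, existence of the maximum likelihood estimate, and identifiability with shared covariates. arXiv:2604.20322.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, Z. and Wang, T. (2025). A semiparametric quantile single-index model for zero-inflated outcomes. arXiv:2503.21924.

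Wood, J. A. (1984). A simple criterion for local hypersurfaces to be algebraic. *Duke Mathematical Journal* 51, 235–237.
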